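# A quasi-polynomial approximation algorithm for the metric time-dependent travelling salesman problem with rush hours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Time-Dependent Travelling Salesman Problem (TDTSP) on $n$ customers, the cost of an arc depends on its position in the tour. We study instances in which the costs of each period form a symmetric metric and the periods split into $Z$ intervals, on each of which all costs are nonincreasing or all are nondecreasing. Different intervals may have unrelated metrics, and the size of the variations is unrestricted. We give a deterministic algorithm with approximation ratio $O(Z^7\log^4 n)$ and running time $n^{O(Z^6\log^4 n)}$, up to a factor polynomial in the input size. The same bounds hold for costs that interpolate linearly between $Z+1$ arbitrary metrics. The proof uses a fixed-point argument to divide the cities between an earlier and a later subproblem in a way that has a short description. We also show that ratio $Z/2-1$ is NP-hard for each fixed $Z\ge5$, and that any finite ratio is NP-hard when $Z$ may be a fixed power of $n$.

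*Keywords:* Combinatorial optimization; Time-Dependent TSP; Approximation algorithms; Fixed points

## 1. Introduction and literature review

The *Time-Dependent Travelling Salesman Problem* (TDTSP) asks for a cheapest tour when travel costs change as the tour proceeds. We consider the version of Picard and Queyranne (1978), where each arc takes one period. The cities are $V=\{0,1,\dots,n\}$, with depot $0$, and going from $i$ to $j$ in period $k\in\{0,\dots,n\}$ has a rational cost $c_{ijk}\ge0$. A tour is a sequence $v_0=0,v_1,\dots,v_n,v_{n+1}=0$ containing every customer once, and it costs $\sum_k c_{v_kv_{k+1}k}$. We denote the optimal cost by $\mathrm{OPT}$.

Rush hours are a standard motivation for the problem. Congestion builds up and clears a few times a day, and it affects different roads in different ways. We model this with two definitions.

- An instance is *metric* if every matrix $(c_{ijk})_{i,j\in V}$ is symmetric, has zero diagonal and satisfies the triangle inequality. Distinct cities may be at distance zero.
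- It has $Z$ *zones* if the periods split into $Z$ intervals, on each of which the matrix is entrywise nonincreasing or entrywise nondecreasing in $k$.

A rush hour thus takes two zones. Step functions with $Z$ common steps, the positional counterpart of the model of Malandraki and Daskin (1992), are a special case.

Most work on the TDTSP concerns exact methods. Abeledo et al. (2013) and Miranda-Bront et al. (2014) strengthen the formulation of Picard and Queyranne with families of facets and obtain effective algorithms. These studies do not address which kinds of time dependence admit a worst-case guarantee.

Published guarantees need considerable structure. In one line of work, a single metric is multiplied by a varying scalar. Blum et al. (1994) obtain a constant ratio for positive linear multipliers. This includes the Travelling Deliveryman Problem, for which Chaudhuri et al. (2003) reach $3.59$. Bossek et al. (2020) and Eube et al. (2026) consider multipliers that depend on the collected load.

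A second line bounds the variation of the costs. Brodén et al. (2004) treat time zones with costs in $\{1,2\}$. For costs that depend on clock time, Hansknecht et al. (2018) observe that variation by a factor $\lambda$ loses at most $\lambda$ against the static problem.

A third line concerns reordering buffers, where the metric is fixed but a city cannot be served before a given position. Englert et al. (2007) obtain a polylogarithmic ratio, and Barman et al. (2012) give bicriteria results.

Our main result allows arbitrary variation and several zones with unrelated metrics.

**Theorem 1.** *There is a deterministic algorithm that, for a metric TDTSP instance with $Z$ zones, finds a tour of cost $O(Z^7\log^4 n)\cdot\mathrm{OPT}$. It runs in time $n^{O(Z^6\log^4 n)}$ times a polynomial in the input size.*

The ratio is therefore polylogarithmic, and the time quasi-polynomial, for any polylogarithmic number of rush hours. Corollary 1 extends this to piecewise linear costs with common breakpoints, where some arcs become dearer while others become cheaper. Theorem 3 shows that both bounds must depend on $Z$, under standard complexity assumptions.

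The main difficulty is that the zones compete for cities. A city that is convenient in one zone may be indispensable at a particular position of another. A recursive algorithm must divide the cities among its subproblems, and the division made by an optimal tour is too large an object to guess. We replace it by a fractional division computed from a few greedy paths. Brouwer's theorem lets us choose this division so that each zone receives exactly as much as it gives up.

The recursion over guessed intermediate cities is in the spirit of Chekuri and Pál (2005). The balancing step resembles excess-demand proofs of the existence of market equilibria (Arrow and Debreu, 1954). The greedy paths come from the orienteering algorithm of Bansal et al. (2004).

Section 2 reduces the TDTSP to a covering problem. Section 3 proves the decomposition results, and Section 4 turns them into an algorithm. Section 5 gives the hardness results, and Section 6 lists open questions.

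## 2. Models

### 2.1. Zones and legs

A zone consisting of periods $a,\dots,b$ joins positions $a$ and $b+1$ of the tour. We fix the cities at the $Z-1$ positions where two zones meet. The algorithm will try all choices. Let $W$ be the set of remaining customers.

The part of the tour in zone $z$ is called *leg* $z$. It has $n_z=b-a$ free positions, called *slots*, and $\sum_z n_z=|W|$. Since costs are symmetric, we can read each leg from its expensive end. It then runs from a fixed city $o^z_0$ to a fixed city $o^z_{n_z+1}$, and its $t$-th arc is measured in a metric $d^z_t$, where

$$d^z_1\ge d^z_2\ge\dots\ge d^z_{n_z+1}. \tag{1}$$

### 2.2. A covering model

A *schedule* for leg $z$ is a walk from $o^z_0$, divided into $n_z$ consecutive and possibly empty parts. The length of part $t$ is measured in $d^z_t$. Cities may be repeated, and they may be visited by several legs.

Let $A_z(t)$ be the set of cities of $W$ visited in the first $t$ parts, with $A_z(0)=\emptyset$. We require

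$$\Big|\bigcup_z A_z(k_z)\Big|\ \ge\ \sum_z k_z\qquad\text{for all integers }0\le k_z\le n_z. \tag{2}$$

### 2.3. From schedules to tours

**Proposition 1.** *Suppose that the fixed cities agree with an optimal tour. Given schedules of total length $\Gamma$ satisfying (2), a tour of cost at most $2\Gamma+\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** Join slot $t$ of leg $z$ to all cities of $A_z(t)$. By (2) and Hall's theorem, this bipartite graph has a perfect matching.

Sort the cities matched to leg $z$ by their first visit in its schedule, and place them in the slots in that order. At least $t$ of them belong to $A_z(t)$, so the $t$-th one is reached within the first $t$ parts. By (1) and the triangle inequality, the arc entering it costs no more than the corresponding portion of the schedule. These arcs cost at most $\Gamma$ in total.

The last arc of leg $z$ costs at most the length of its schedule plus $d^z_{n_z+1}(o^z_0,o^z_{n_z+1})$. By (1), this distance is at most the cost of leg $z$ in the optimal tour. □

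## 3. Decomposition study

We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration. Note that $Z\le n+1$. Set

$$\varepsilon=n^{-12},\qquad \Lambda=\lceil\log_{4/3}(n/\varepsilon)\rceil,\qquad Q=2Z(Z\Lambda+1),\qquad M=Q^2/2,$$

and let $J$ be the least integer with $Q^J\ge2n$. Given a number $L\ge0$, put $\ell_j=2L/Q^j$. For a vector $x\in\mathbb R^W$ and a set $S$ of cities, $x(S)$ is the sum of $x$ over $S\cap W$. Products of vectors are taken coordinatewise.

### 3.1. Cells and trips

We identify slot $t$ with the real interval $[t-1,t)$. A *trip* is a triple $(z,t,P)$, where $P$ is a path to be traversed in part $t$ of the schedule of leg $z$.

Our subproblems are called cells. A *cell of level $j$* consists of:

- a *supply* $s\in[0,1]^W$;
- for each leg, a *window* $[l_z,h_z)\subseteq[0,n_z)$ whose endpoints are multiples of $\varepsilon$;
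- a city $a_z$, the *anchor*, for each *active* leg, that is, each leg with $l_z<h_z$;
- a set $\mathcal K$ of trips.

For an active leg, let $f_z=\lfloor l_z\rfloor+1$ and let $T_z=\{f_z,\dots,\lceil h_z\rceil\}$ be the slots that meet its window. Let $K_z(t)$ be the set of cities of $W$ on those trips of $\mathcal K$ that belong to leg $z$ and have slot at most $t$.

New trips are generated by the following result.

**Theorem 2** (Bansal et al., 2004). *Given a finite metric, a root, a budget $\ell$ and nonnegative rational vertex weights, one can find in deterministic polynomial time a path from the root, of length at most $\ell$, whose weight is at least $1/4$ of the largest weight of such a path.*

Their factor is $3$ for unit weights. To obtain the form above, discard the vertices farther than $\ell$ from the root. Round the weights down to multiples of $w_{\max}/(4N)$, where $N$ vertices remain, and replace each vertex by the corresponding number of copies. The rounding loses at most a quarter of the optimum.

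In a cell of level $j$, a *batch for $(z,t)$ outside $Y$* consists of $16(Z+1)$ successive calls to this algorithm, with metric $d^z_t$, root $a_z$ and budget $\ell_j$. In each call, a city of $W\setminus Y$ has weight $s(v)$ unless an earlier call of the batch has covered it. All other weights are zero. Each resulting path $P$ gives a trip $(z,t,P)$.

Let $G$ be the set of cities of $W\setminus Y$ covered by the batch. If a set $D$ lies on a path from $a_z$ of $d^z_t$-length at most $\ell_j$, every call gains at least $s(D\setminus(Y\cup G))/4$. Hence

$$s\big(D\setminus(Y\cup G)\big)\le \frac{s(G)}{4(Z+1)}. \tag{3}$$

### 3.2. Splitting a cell

From now on, indices $z$ within a cell range over its active legs. For a real vector $q=(q_z)$, define a random integer vector $\hat q$ by $\hat q_z=\lfloor q_z+U\rfloor$, with one common $U$ uniform on $[0,1)$. It takes at most $Z+1$ values.

A *record* for a cell of level $j$ consists of:

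1. a vector $q$ with $f_z-1\le q_z\le\lceil h_z\rceil$, whose entries are multiples of $\varepsilon/(nZ)$;
2. for each value $p$ of $\hat q$, a list of at most $Z\Lambda$ pairs $(z,t)$ with $f_z\le t\le p_z$;
3. multiples $b_z\in[0,h_z-l_z]$ of $\varepsilon$, and cities $a'_z$ with $d^z_{f_z}(a_z,a'_z)\le\ell_j$.

A cell has $n^{O(Z^2\Lambda)}$ records. Each determines a *split*, computed as follows.

For a value $p$ of $\hat q$, call leg $z$ *engaged* if $p_z\ge f_z$. Start with $Y$ equal to the union of the sets $K_z(p_z)$ over the engaged legs. For each pair in the list of $p$, run a batch outside $Y$ and add the covered cities to $Y$. Let $Y^p$ be the final set.

Next, for every active leg separately, run a batch for $(z,f_z)$ outside $Y^p$, and let $G^p_z$ be the set it covers. Define

$$S^p=Y^p\cup\bigcup_{z\text{ engaged}}G^p_z,\qquad \theta(v)=\Pr[v\in S^{\hat q}].$$

The split produces two cells.

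- The *child* has level $j+1$, supply $\theta s$, windows $[l_z,l_z+b_z)$ and anchors $a'_z$.
- The *remainder* has level $j$, supply $(1-\theta)s$, windows $[l_z+b_z,h_z)$ and the old anchors.

Both receive the trips of $\mathcal K$ and all the new trips. A split creates $O(Z^3\Lambda)$ trips.

### 3.3. Consistent cells

The notions in this subsection are used only in the analysis. Fix an optimal tour that agrees with the fixed cities, and assume $L\ge\mathrm{OPT}$. Let $o^z_t$ be the city in slot $t$ of leg $z$, and put

$$g_z(t)=\frac{t-1}{n}+\frac1L\sum_{i=2}^t d^z_i(o^z_{i-1},o^z_i)\in[0,2).$$

The second term is read as zero if $L=0$. A *block of level $j$* is a maximal interval of slots of one leg on which $\lfloor g_z(t)Q^j/2\rfloor$ is constant. Blocks have the following properties.

- A leg has at most $Q^j$ blocks of level $j$. Each is the union of at most $Q$ blocks of level $j+1$.
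- Blocks of level $J$ are single slots.
- If $t$ lies in a block of level $j$ with first slot $\alpha$, the path $o^z_\alpha,\dots,o^z_t$ has $d^z_t$-length at most $\ell_j$. This follows from (1).

A cell of level $j$ is *$e$-consistent*, for $e\ge0$, if two conditions hold. First, each $T_z$ lies in one block $B_z$ of level $j$, and $a_z$ is the city in the first slot of $B_z$. Second, with

$$E_z(t)=K_z(t)\cup\{o^z_i: i\in B_z,\ i\le t\},$$

there are vectors $x_z\in\mathbb R_+^W$ such that $\sum_z x_z\le s$ and

$$x_z(E_z(t))\ge\min\{t,h_z\}-l_z-e\qquad(t\in T_z). \tag{4}$$

We call $x$ a *witness*. It shows that each leg can nearly fill its window on time, using known trips and one unknown block of the optimal tour.

In Sections 3.4 and 3.5, fix an $e$-consistent cell of level $j<J$ that has an active leg. Fix also a witness with $\sum_z x_z=s$. Equality can be arranged by giving unused supply to any active leg.

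Let $B'_z$ be the block of level $j+1$ containing $f_z$, and define

$$\bar t_z=\min\{\max B'_z,\lceil h_z\rceil\},\qquad \rho_z=\min\{\bar t_z,h_z\}-l_z .$$

Thus $\rho_z$ is the length of the part of the window that lies in $B'_z$. It is a positive multiple of $\varepsilon$. We also put

$$C_z(t)=K_z(t)\cup\{o^z_i:i\in B'_z,\ i\le t\},$$

$$D_z=\{o^z_i:i\in B_z,\ i<\min B'_z\}\setminus K_z(f_z),\qquad u_z=x_z(D_z).$$

For $f_z\le t\le\bar t_z$ we have $E_z(t)\subseteq C_z(t)\cup D_z$. We call $u_z$ the *backlog* of leg $z$. It is the mass that the witness takes from earlier blocks of level $j+1$, on which the child cannot rely.

We write $C^+_z(t)$ for the set $C_z(t)$ after the new trips under discussion have been added to $\mathcal K$.

### 3.4. Covering initial segments

We first replace an initial segment of every leg by an allocation whose total support has a short description.

**Proposition 2.** *Let $p$ be an integer vector with $f_z-1\le p_z\le\bar t_z$. There are a list of at most $Z\Lambda$ pairs, as in item 2 of a record, and vectors $y_z\ge0$ with the following properties.*

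1. *The sum $\sum_z y_z$ equals $s$ on $Y^p$ and is zero elsewhere.*
2. *If $z$ is not engaged, then $y_z=0$.*
3. *If $z$ is engaged, then $y_z$ is supported on $C^+_z(p_z)$, and*
$$y_z(C^+_z(t))\ge x_z(C_z(t))-\varepsilon\qquad(f_z\le t\le p_z). \tag{5}$$

**Proof.** Only engaged legs take part, and the claim is trivial if there are none. For $v\in C_z(p_z)$, the *release* of the pair $(z,v)$ is the least $t\ge f_z$ with $v\in C_z(t)$.

Initialize $Y$ as in Section 3.2, and set pointers $\pi_z=p_z$. For the current $Y$, write $\mu_z(t)=x_z(C_z(t)\setminus Y)$, with $\mu_z(f_z-1)=0$.

While $\mu=\max_z\mu_z(\pi_z)$ exceeds $\varepsilon$, choose a leg $z$ attaining the maximum. Let $t$ be the first slot with $\mu_z(t)\ge\mu/2$. Append $(z,t)$ to the list, and let $G$ be the set covered by its batch. There are two cases.

- **$s(G)<(Z+1)\mu$.** Since $K_z(t)\subseteq Y$, the set $C_z(t)\setminus Y$ lies on the optimal path from $a_z$ to $o^z_t$. Add $G$ to $Y$. By (3) and $x_z\le s$, this brings $\mu_z(t)$ below $\mu/4$. Hence $\mu_z(\pi_z)$ falls by at least $\mu/4$.
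- **$s(G)\ge(Z+1)\mu$.** Mark as *abandoned* every pair $(z,v)$ with $v\notin Y$ and release in $[t,\pi_z]$. Then set $\pi_z=t-1$ and add $G$ to $Y$. Now $\mu_z(\pi_z)<\mu/2$.

No quantity $\mu_z(\pi_z)$ ever increases, and each step multiplies one of them by at most $3/4$. Each starts at most $n$, so there are at most $Z\Lambda$ steps.

We now allocate the supply of $Y^p$. Each pair $(z,v)$ with $v\in C_z(p_z)\cap Y^p$ that was not abandoned *keeps* the amount $x_z(v)$. The rest of the supply of $v$ goes to the leg whose batch added $v$ to $Y$. If $v$ belonged to the initial set, the rest goes to any engaged leg with $v\in K_z(p_z)$. This gives properties 1 and 2 and the support condition.

Consider a step of the second kind, with leg $z$, slot $t$, value $\mu$ and set $G$. The cities of $G$ were outside $Y$ throughout all earlier steps. So, at the start of this step, every pair $(z',v)$ with $v\in G$ and release greater than $\pi_{z'}$ has already been abandoned. The mass kept on $G$ is therefore at most $\sum_{z'}\mu_{z'}(\pi_{z'})\le Z\mu$.

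It follows that leg $z$ receives at least $\mu$ on $G\subseteq C^+_z(t)$, in addition to what it keeps. The mass abandoned in this step is at most $\mu$ and has release at least $t$. The sets $G$ of different steps are disjoint, so all abandoned mass is replaced no later than its release.

Finally, a pair that is neither kept nor abandoned has its city outside $Y^p$ and its release at most the final $\pi_z$. For each leg, these pairs have total mass at most $\varepsilon$. This proves (5). □

### 3.5. Balanced splits

The allocation in Proposition 2 may use supply that another leg needs later. We now choose the initial segments so that these transfers cancel.

**Proposition 3.** *There is a record with $b_z\le\rho_z$ for all $z$ whose split has the following properties.*

1. *The child is $(e+4\varepsilon)$-consistent.*
2. *The remainder is $(e+4\varepsilon)$-consistent, with witness $(1-\theta)x$.*
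3. *Either $b_z=\rho_z$ for some $z$, or some leg with $u_z>\varepsilon$ has backlog at most $u_z/2$ in the remainder.*

**Proof.** Let $\Omega=\prod_z[f_z-1,\bar t_z]$, and let $q^0$ be its lowest corner.

*Interpolation.* For each integer point $p\in\Omega$, fix a list and an allocation from Proposition 2. Extend the allocation to $S^p$ by dividing the supply of each $v\in S^p\setminus Y^p$ equally among the engaged legs with $v\in G^p_z$. Call the result $y^p$.

Put $w^p_z=s(G^p_z)/Z$ for every active leg. An engaged leg receives at least $w^p_z$ in the extension, all of it on $C^+_z(f_z)$. The set $D_z$ lies on the optimal path from $a_z$ to $o^z_{f_z}$, so (3) gives, for every active leg,

$$x_z\big(D_z\setminus(Y^p\cup G^p_z)\big)\le w^p_z/4. \tag{6}$$

For $q\in\Omega$, define

$$m_z(q)=\mathbb E\,y^{\hat q}_z(W),\qquad r_z(q)=\mathbb E\,x_z(S^{\hat q}),\qquad w_z(q)=\mathbb E\,w^{\hat q}_z .$$

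Here $m_z$ is the mass that leg $z$ receives in the child, and $r_z$ is the mass removed from its witness. Since $\sum_zx_z=s$,

$$\sum_z m_z(q)=\sum_z r_z(q). \tag{7}$$

The averaged quantities lie in $[0,n]$, and $\Pr[\hat q\ne\hat q']\le Z\|q-q'\|_\infty$ when the same $U$ is used for both. Thus $m_z$, $r_z$ and $w_z$ are $nZ$-Lipschitz in the maximum norm.

Write $y_z=\mathbb E\,y_z^{\hat q}$, and let $C^+_z$ include the trips created for all values of $\hat q$. For an integer $t\in[f_z,\bar t_z]$ we have

$$y_z(C^+_z(t))\ge\min\{t,h_z\}-l_z-e-\varepsilon+w_z(q)-u_z\qquad\text{if }t\le q_z, \tag{8}$$

$$y_z(C^+_z(t))=m_z(q)\qquad\text{if }t\ge q_z. \tag{9}$$

In the first case $\hat q_z\ge t$ always, and (8) follows from (4), (5) and $E_z(t)\subseteq C_z(t)\cup D_z$. In the second case $\hat q_z\le t$ always, and (9) follows from the support condition.

*The fixed point.* Let $\delta(q)$ be the largest of the numbers

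$$m_z(q)-\rho_z+e+3\varepsilon\quad(\text{all }z),\qquad\qquad u_z-w_z(q)\quad(z\text{ with }u_z>\varepsilon). \tag{10}$$

Suppose that $\delta(q)\le0$. Then $w_z(q)-u_z\ge-\varepsilon$ for every $z$. Moreover, $q_z<\bar t_z$ for every $z$. Otherwise (8) at $t=\bar t_z$ would give $m_z(q)\ge\rho_z-e-2\varepsilon$, and hence $\delta(q)>0$.

Consider the map that sends each $q_z$ to

$$q_z-\big(m_z(q)-r_z(q)+\delta(q)\big)$$

and then projects the result onto $\Omega$. It is continuous, so by Brouwer's theorem it has a fixed point $q^*$. At $q^*$, the expression in parentheses is nonpositive if $q^*_z>f_z-1$, and nonnegative if $q^*_z<\bar t_z$. We distinguish two cases.

- **$\delta(q^*)>0$.** A leg with $q^*_z>f_z-1$ has $m_z<r_z$. A leg with $q^*_z=f_z-1$ has $m_z=0\le r_z$. By (7), all legs are of the second kind, so $q^*=q^0$.
- **$\delta(q^*)\le0$.** Every $q_z^*$ is less than $\bar t_z$, so $m_z-r_z\ge-\delta(q^*)\ge0$ for all $z$. By (7), equality holds throughout.

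In both cases,

$$m_z(q^*)=r_z(q^*)\text{ for all }z,\qquad \delta(q^*)\ge0,\qquad \delta(q^*)=0\text{ unless }q^*=q^0. \tag{11}$$

*The record.* Obtain $q$ by rounding $q^*$ down to multiples of $\varepsilon/(nZ)$. This changes each of $m_z,r_z,w_z$ by at most $\varepsilon$. Use the lists already fixed for the values of $\hat q$. Let $a'_z$ be the city in the first slot of $B'_z$. It lies on the optimal path from $a_z$ to $o^z_{f_z}$, so $d^z_{f_z}(a_z,a'_z)\le\ell_j$.

Call leg $z$ *full* if $m_z(q^*)\ge\rho_z-e-3\varepsilon$. For a full leg, put $b_z=\rho_z$. For any other leg, let $b_z$ be $m_z(q^*)$ rounded down to a multiple of $\varepsilon$. By (11), $m_z(q^*)\le\rho_z$ for all $z$. Therefore $b_z\le\rho_z$ and

$$m_z(q^*)-\varepsilon\le b_z\le m_z(q^*)+e+3\varepsilon. \tag{12}$$

*Property 1.* The slots of the child lie in $B'_z$, and its sets $E_z(t)$ are the sets $C^+_z(t)$. We use $y$ as its witness, noting that $\sum_zy_z=\theta s$. Let $t$ be a slot of the child for leg $z$.

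If $t\ge q_z$, then (9) and (12) give $y_z(C^+_z(t))\ge b_z-e-4\varepsilon$.

If $t\le q_z$, then $q^*\ne q^0$, so $\delta(q^*)=0$ and $w_z(q)-u_z\ge-2\varepsilon$. Now (8) gives $y_z(C^+_z(t))\ge\min\{t,h_z\}-l_z-e-3\varepsilon$.

Either bound implies (4) for the child, with error $e+4\varepsilon$.

*Property 2.* Passing from $x_z$ to $(1-\theta)x_z$ removes mass $r_z(q)$. By (11) and (12), this is at most $b_z+2\varepsilon$. At the same time $l_z$ increases by $b_z$. So (4) holds with error $e+2\varepsilon$.

*Property 3.* Suppose that no leg is full. Then $b_z<\rho_z$ for all $z$, and the blocks $B'_z$ are unchanged in the remainder. Since $\delta(q^*)\ge0$, some leg has $u_z>\varepsilon$ and $w_z(q^*)\le u_z$. For this leg, $w_z(q)\le2u_z$.

For every value $p$ of $\hat q$, the set $G^p_z$ is covered by new trips of leg $z$ with slot $f_z$. It therefore no longer contributes to the backlog. By the definition of $\theta$ and by (6), the new backlog is at most

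$$\mathbb E\,x_z\big(D_z\setminus(S^{\hat q}\cup G^{\hat q}_z)\big)\le w_z(q)/4\le u_z/2. \qquad\square$$

### 3.6. Subdividing a cell

A *subdivision* of a cell is a sequence of at most $M$ splits, each applied to the remainder of the previous one, after which no leg is active. The children of these splits are called the children of the cell. Their windows partition its windows, and their supplies add up to at most its supply. A child may have no active leg.

**Proposition 4.** *Consider an $e$-consistent cell of level $j<J$. Let $\iota$ be the total number of blocks of level $j+1$ that meet its windows. The cell has a subdivision into at most $(Z\Lambda+1)\iota$ children, all of them $(e+4\varepsilon M)$-consistent.*

**Proof.** Apply Proposition 3 repeatedly. Call a split *completing* if $b_z=\rho_z$ for some $z$. After such a split, the block $B'_z$ no longer meets the window of leg $z$. So there are at most $\iota$ completing splits. At the start, and after each completing split, we restore $\sum_zx_z=s$ over the active legs.

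Any other split leaves the active legs and the blocks $B'_z$ unchanged, and it preserves this equality. The sets $D_z$ and the vectors $x_z$ can only shrink, so no backlog increases. Some backlog larger than $\varepsilon$ is halved. As backlogs are at most $n$, at most $Z\Lambda$ such splits occur in a row.

The process therefore ends after at most $(Z\Lambda+1)\iota$ splits. Since $\iota\le ZQ$, this is at most $M$. Each split adds at most $4\varepsilon$ to the error. □

## 4. Approximation algorithm

### 4.1. Search procedure

A *root* is a cell of level $0$ with supply $1$ at every city of $W$, windows $[0,n_z)$ and no trips. Its anchors must satisfy $d^z_1(o^z_0,a_z)\le\ell_0$.

Put $e^*=4\varepsilon MJ$. A cell of level $J$ is *accepted* if the following linear system, over its active legs, is feasible:

$$x_z\ge0,\qquad\sum_zx_z\le s,\qquad x_z\big(K_z(t)\cup\{a_z\}\big)\ge\min\{t,h_z\}-l_z-e^*\quad(t\in T_z). \tag{13}$$

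A *hierarchy* is obtained by subdividing a root, then its children, and so on down to level $J$, in such a way that every cell of level $J$ is accepted. Cells with no active leg have no children. If there are $N_j$ cells of level $j$, the *weight* of the hierarchy is

$$\Phi=\sum_{j<J}N_{j+1}\ell_j .$$

None of these definitions refers to an optimal tour. Algorithm 1 finds a hierarchy of least weight below a given root, if one exists.

**Algorithm 1.** SEARCH

**Input:** a cell of level $j$.

1. **If** no leg is active, return $0$.
2. **If** $j=J$, return $0$ when (13) is feasible and $\infty$ otherwise.
3. **For** each sequence of at most $M$ records that defines a subdivision, compute its children. Its value is $\ell_j$ times the number of children, plus the sum of the values returned by SEARCH on them.
4. Return the least value, together with the choices that attain it.

### 4.2. Construction of the schedules

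**Proposition 5.** *A hierarchy of weight $\Phi$ yields schedules that satisfy (2) and have total length $O(ZL+Z^3\Lambda\Phi)$.*

**Proof.** Call the cells of level $J$ *leaves*. Fix a leg $z$ with $n_z>0$, and let a clock $\tau$ run through $[0,n_z)$. Movements at clock $\tau$ belong to part $\lfloor\tau\rfloor+1$ of the schedule.

Each $\tau$ lies in the window of exactly one leaf. The walk stays at the anchor of that leaf, except to perform trips. A trip $(z,t,P)$ created while subdividing a cell with window $[l_z,h_z)$ is performed at clock $\max\{l_z,t-1\}$. This clock lies in that window and belongs to part $t$. The walk goes to the anchor of that cell, traverses $P$ in both directions, and returns.

Suppose that the window of a leaf starts no later than $\tau$. By (1) and item 3 of a record, the distance at clock $\tau$ from its anchor to the anchor of its ancestor of level $j$ is at most $\sum_{i\ge j}\ell_i\le2\ell_j$. This bounds each movement.

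- Reaching the first leaf costs at most $3\ell_0$.
- A trip created in a cell of level $j$ costs at most $6\ell_j$.
- Moving between consecutive leaves whose lowest common ancestor has level $j$ costs at most $4\ell_j$. We charge this to the child of that ancestor that is being entered.

Each child is charged at most once per leg, and its split creates $O(Z^3\Lambda)$ trips. The length bound follows.

To prove (2), fix $(k_z)$ and put $X=\bigcup_zA_z(k_z)$. Consider a leaf and an active leg with $l_z<k_z$, and let $t=\min\{k_z,\lceil h_z\rceil\}$. The anchor of the leaf and the cities of its set $K_z(t)$ are all visited within the first $t$ parts. So a solution of (13) satisfies

$$x_z(X)\ge\min\{k_z,h_z\}-l_z-e^*.$$

There are at most $M^J$ leaves. Their windows partition each $[0,n_z)$, and their supplies add up to at most $1$ at each city. Summing over the leaves and legs gives

$$|X|\ge\sum_zk_z-ZM^Je^*.$$

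Since $M^J\le Q^{2J}\le4n^2Q^2$, the error is at most $8Zn^2Q^4J\varepsilon=O(n^{-1}\log^5n)$. This is less than $1$ for large $n$. Both $|X|$ and $\sum_z k_z$ are integers, so (2) holds. □

### 4.3. Performance guarantee

**Proposition 6.** *If the fixed cities agree with an optimal tour and $L\ge\mathrm{OPT}$, some root has a hierarchy of weight at most $2JQ^2L$.*

**Proof.** The root with anchors $o^z_1$ is $0$-consistent. Its witness gives each city to the leg that visits it in the optimal tour.

Apply Proposition 4 at every level. The resulting cells of level $j$ are $4\varepsilon Mj$-consistent. At level $J$ each block is a single slot, whose city is the anchor. Thus (4) becomes (13), and all leaves are accepted.

For a fixed leg, the windows of level $j$ and the blocks of level $j+1$ form two partitions of $[0,n_z)$ into intervals. At most $N_j+Q^{j+1}$ pairs consisting of a window and a block intersect. Proposition 4 therefore gives

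$$N_{j+1}\le(Z\Lambda+1)\,Z\,(N_j+Q^{j+1})=\frac Q2\,(N_j+Q^{j+1}).$$

As $N_0=1$, induction yields $N_j\le Q^{j+1}$. Hence $N_{j+1}\ell_j\le2Q^2L$ for every $j<J$. □

**Proof of Theorem 1.** Enumerate the cities where zones meet. Enumerate also the numbers $L=i\gamma$, where $1\le i\le n+1$ and $\gamma$ is an entry of the cost table. Taking $\gamma$ to be the largest arc cost in an optimal tour shows that one of them satisfies $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$.

For each choice, run Algorithm 1 on every root. Convert each hierarchy found into a tour using the constructions of Propositions 5 and 1, and return the cheapest tour.

By Propositions 1, 5 and 6, its cost is $O(Z^3\Lambda JQ^2)\cdot\mathrm{OPT}$. Since $\Lambda,J=O(\log n)$ and $Q=O(Z^2\log n)$, the ratio is $O(Z^7\log^4n)$.

One call of Algorithm 1 examines $n^{O(Z^2\Lambda M)}$ sequences of records, and the recursion has depth $J$. This gives $n^{O(Z^6\log^4n)}$ calls in total. Each supply is a product of at most $MJ$ rationals with denominator $nZ/\varepsilon$, so all numbers have polynomial encoding length. □

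The theorem also covers piecewise linear costs, in which different arcs may move in opposite directions.

**Corollary 1.** *Suppose that the periods split into $Z$ given intervals, on each of which*

$$c_{ijk}=(1-\lambda_k)D_{ij}+\lambda_kD'_{ij}.$$

*Here $D$ and $D'$ are given symmetric metrics that may depend on the interval, and $\lambda_k\in[0,1]$ is nondecreasing on the interval. Then the bounds of Theorem 1 hold.*

**Proof.** Replace the costs by $D+\lambda_kD'$ where $\lambda_k\le1/2$, and by $(1-\lambda_k)D+D'$ elsewhere. The new costs are metric and lie between $c$ and $2c$. They are nondecreasing on the first part of each interval and nonincreasing on the second, so they have at most $2Z$ zones. □

## 5. Hardness results

Without the triangle inequality, even the static problem is inapproximable (Sahni and Gonzalez, 1976). Two routine reductions show that the number of zones matters as well.

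**Theorem 3.** *The following hold for metric instances with costs in $\{0,1\}$.*

1. *For every fixed $Z\ge5$, it is NP-hard to approximate the TDTSP with $Z$ zones within $Z/2-1$, even if the costs are constant on each zone.*
2. *For every fixed $\eta>0$, it is NP-hard to decide whether $\mathrm{OPT}=0$ on instances with at most $n^\eta$ zones.*

**Proof.** Any partition of $V$ into classes defines a metric, with distance $0$ inside a class and $1$ between classes.

*Part 1.* Guruswami et al. (2015) prove that minimum vertex cover in $Z$-uniform $Z$-partite hypergraphs, with the partition given, is NP-hard to approximate within any constant less than $Z/2-1+1/(2Z)$.

Take such a hypergraph, with $m$ edges and minimum cover size $\tau$. Create one customer for each edge and $(Z-1)m$ dummy customers. Divide the positions into $Z$ consecutive groups of size $m$. The arcs entering the positions of group $z$ use the following partition metric. Edges with the same vertex in part $z$ form a class, and the dummies form one class together with the depot. The return arc uses the metric of group $Z$.

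Given a minimum cover, assign each edge to a vertex that covers it. In group $z$, visit the edges assigned to part $z$, class by class, and then fill the group with dummies. This tour costs at most $\tau+Z+1$.

Conversely, given a tour of cost $\gamma$, the edge classes visited in the respective groups give a cover of size at most $\gamma+Z$. Covers of bounded size can be found by enumeration, so the additive terms are negligible.

*Part 2.* We reduce from 3-PARTITION, which is strongly NP-complete (Garey and Johnson, 1979). Its input consists of integers $a_1,\dots,a_{3m}$, strictly between $B/4$ and $B/2$, with sum $mB$. Multiplying all numbers by a polynomially bounded factor, we may assume $(mB)^\eta\ge3m+1$.

Create $m$ classes of $B$ customers, with the depot in a class of its own. Divide the positions into consecutive groups of sizes $a_1,\dots,a_{3m}$. The return arc and the arcs entering the first position of a group cost zero. All other periods use the partition metric.

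This instance has $3m+1$ zones. A tour costs zero exactly when each group lies within one class. Such a tour exists exactly when the 3-PARTITION instance has a solution. □

By part 2, no algorithm with a finite ratio runs in quasi-polynomial time for unrestricted $Z$, unless every problem in NP can be solved in quasi-polynomial time.

## 6. Conclusions

For symmetric metric costs, the TDTSP with a polylogarithmic number of zones admits a polylogarithmic approximation in quasi-polynomial time. This holds however large the variations are, and the zones may have unrelated metrics. With $n^\eta$ zones, achieving any finite ratio is NP-hard.

The algorithm is of theoretical interest only, and we have not optimized its exponents. The main open question is whether a polylogarithmic ratio can be achieved in polynomial time for every fixed $Z$. A related question is whether some tractable strengthening of the Picard–Queyranne formulation has a comparable integrality gap on these instances.

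Our proof uses symmetry to reverse legs and to return from trips. It also uses the fact that periods count visited cities. It does not cover asymmetric costs or costs that depend on elapsed travel time.

## References

Abeledo, H., Fukasawa, R., Pessoa, A., Uchoa, E., 2013. The time dependent traveling salesman problem: polyhedra and algorithm. Mathematical Programming Computation 5, 27–55.

Arrow, K.J., Debreu, G., 1954. Existence of an equilibrium for a competitive economy. Econometrica 22, 265–290.

Bansal, N., Blum, A., Chawla, S., Meyerson, A., 2004. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In: Proceedings of STOC, pp. 166–174.

Barman, S., Chawla, S., Umboh, S., 2012. A bicriteria approximation for the reordering buffer problem. arXiv:1204.5823.

Blum, A., Chalasani, P., Coppersmith, D., Pulleyblank, B., Raghavan, P., Sudan, M., 1994. The minimum latency problem. In: Proceedings of STOC, pp. 163–171.

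Bossek, J., Casel, K., Kerschke, P., Neumann, F., 2020. The node weight dependent traveling salesperson problem: approximation algorithms and randomized search heuristics. arXiv:2002.01070.

Brodén, B., Hammar, M., Nilsson, B.J., 2004. Online and offline algorithms for the time-dependent TSP with time zones. Algorithmica 39, 299–319.

Chaudhuri, K., Godfrey, B., Rao, S., Talwar, K., 2003. Paths, trees, and minimum latency tours. In: Proceedings of FOCS, pp. 36–45.

Chekuri, C., Pál, M., 2005. A recursive greedy algorithm for walks in directed graphs. In: Proceedings of FOCS, pp. 245–253.

Englert, M., Räcke, H., Westermann, M., 2007. Reordering buffers for general metric spaces. In: Proceedings of STOC, pp. 556–564.

Eube, J., Luo, K., Röglin, H., Sturm, S., 2026. Approximation algorithms for the traveling thief problem. arXiv:2607.05164.

Garey, M.R., Johnson, D.S., 1979. Computers and Intractability. W.H. Freeman.

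Guruswami, V., Sachdeva, S., Saket, R., 2015. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. SIAM Journal on Discrete Mathematics 29, 36–58.

Hansknecht, C., Joormann, I., Stiller, S., 2018. Cuts, primal heuristics, and learning to branch for the time-dependent traveling salesman problem. arXiv:1805.01415.

Malandraki, C., Daskin, M.S., 1992. Time dependent vehicle routing problems: formulations, properties and heuristic algorithms. Transportation Science 26, 185–200.

Miranda-Bront, J.J., Méndez-Dí­az, I., Zabala, P., 2014. Facets and valid inequalities for the time-dependent travelling salesman problem. European Journal of Operational Research 236, 891–902.

Picard, J., Queyranne, M., 1978. The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling. Operations Research 26, 86–110.

Sahni, S., Gonzalez, T., 1976. P-complete approximation problems. Journal of the ACM 23, 555–565.
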